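# Recovery and Termination in Self-Correcting Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-correcting gossip, $n$ agents with a global clock tolerate $f\ge1$ transmission errors by discarding a value once they know it to be false. We determine how long this takes under uniformly random calls. Fix $f$, and let a single error corrupt the callee's secret in the last call of the classical optimal gossip sequence. With high probability, making all agents experts then takes $(\frac{\sqrt3}{2}+o(1))\,n^{3/2}\sqrt{\ln n}$ further correct calls if $f=1$, and $(c_f+o(1))\,n^{2-1/(f+1)}$ if $f\ge2$. For $f=1$, making them super experts takes $(\frac12+o(1))\,n^3\ln n$ calls. If no error occurs and $n\ge10$, no schedule makes them all super experts. We also prove the conjecture that second-order mutual knowledge of success is unreachable in synchronous gossip without errors, for $n\ge4$.

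## 1 Introduction

Each of $n$ agents has a secret, and two agents in a call tell each other all the secrets they hold. An agent holding every secret is an *expert*, and an agent who knows that everybody is an expert is a *super expert*. For $n\ge4$, making everybody an expert takes $2n-4$ calls [2, 15]. With uniformly random calls it takes about $\frac32n\ln n$ [5, 9, 10]. If errors are impossible, every fair execution also makes everybody a super expert [8]. In the asynchronous setting the next level of mutual knowledge is out of reach [7].

Cignarale, van Ditmarsch, Felber, Gattinger, Rincon Galeana and Sundararajan [6] introduced *self-correcting* gossip, in which a value may be flipped in transit. An agent who has received both values of a secret keeps and forwards both until she knows which one is true. They ask which epistemic goals remain reachable and how many calls are needed. They study one error and leave hard bounds and multiple errors open. Earlier quantitative work concerns lost calls in a fixed schedule [4], or prescribed thresholds for accepting a rumour [12]. Unreliable agents in epistemic gossip are studied in [3]. What makes [6] difficult to analyse is that no threshold is prescribed: each message depends on what its sender knows, and that depends on what other agents would have known in other executions.

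In this work we find the speed of self-correction under the uniformly random scheduler, as used for population protocols [1]. We run the classical sequence of $2n-4$ calls, with one error in its last call, and continue with correct random calls. For every fixed error bound $f$ we determine asymptotically how many calls are needed until all agents are experts (Theorem 10). The order is $n^{3/2}\sqrt{\ln n}$ for $f=1$ and $n^{2-1/(f+1)}$ for $f\ge2$. From any other state, the false values already held are discarded within the same order of calls. For $f=1$, the setting of [6], the asymptotic numbers of further calls are as follows (Theorems 10–13).

| goal | last call faulty | no error |
|---|---|---|
| all are correct experts | $\frac{\sqrt3}{2}n^{3/2}\sqrt{\ln n}$ | $0$ |
| all know all secrets | $\frac{\sqrt3}{2}n^{3/2}\sqrt{\ln n}$ | $n^2\ln n$ |
| all are (correct) super experts | $\frac12n^3\ln n$ | never |

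The entry "never" holds for every schedule, every $f\ge1$ and every $n\ge10$. It refutes items 2 and 4 of [6, Proposition 19]. Theorem 14 proves the conjecture of [6] on second-order mutual knowledge.

The main step is an exact description of when an agent learns the corrupted secret. Hearing the true value from a new partner does not help her, because that partner might have held the false value all along. What counts is hearing it from its owner, or from somebody with whom she has already exchanged a conflict. Knowledge therefore spreads through *repeated* meetings, as a kind of bootstrap percolation. We analyse this with a construction of Scalia-Tomba [14], following its use by Janson, Łuczak, Turova and Vallier [11].

## 2 Gossip with at most $f$ transmission errors

### 2.1 Structures, syntax and semantics

Let $A$ be a set of $n\ge4$ agents, each with a secret bit. A *value* of the secret $x\in A$ is a pair $(x,0)$ or $(x,1)$. One of these is *true* and the other is *false*. The *holding* of an agent is a set of values.

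**Definition 1 (Gossip state).** In a call $ab$, the agents $a$ and $b$ send each other their holdings. An *error on $x$* in one of the two messages interchanges $(x,0)$ and $(x,1)$ in that message. A *call sequence* is a finite sequence of calls with at most $f$ errors in total. A *gossip state* consists of an assignment of secrets and a call sequence.

**Definition 2 (View, knowledge and holding).** The *view* of $a$ records her own secret and, for each position in the sequence, either that she is not involved, or the caller, the callee and the message she receives. Two states are related by $\sim_a$ if they give $a$ the same view, and $K_a\varphi$ holds if $\varphi$ holds in all related states. The holding of $a$ consists of her own true value and all values she has received, except those she knows to be false.

This is a definition by induction on length. The holdings after $m$ calls determine the views after $m+1$ calls, and these determine the next holdings.

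For $f=1$ this is the semantics of [6], as explained after Definition 4 and applied in Example 15 there. (Read literally, the formal clause for $**$ in [6] overlooks that the current call may itself be faulty. We follow the explanation and the examples.) For $f\ge2$ it is the two-valued generalization suggested in [6, Section 4.1]. For $f=0$ it is ordinary synchronous gossip.

**Goals.** We write $\mathit{Kv}_ax$ if $a$ knows which value of $x$ is true, and $\mathit{Kv}_A$ for $\bigwedge_{a,x}\mathit{Kv}_ax$. An *expert* holds exactly one value of each secret. A *correct expert* holds exactly the true values. The formulas $\mathit{Exp}_A$ and $\mathit{Exp}^{cor}_A$ say this of all agents, and $E_A\varphi$ abbreviates $\bigwedge_aK_a\varphi$. *Super success* is $E_A\mathit{Exp}_A$, and *correct super success* is $E_A\mathit{Exp}^{cor}_A$. An agent holding both values of a secret has a *conflict*.

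We use the following immediate facts without further mention.

- The holding of an agent is determined by her view. It changes only in her own calls, since two states that she cannot distinguish can both be extended by a correct call without her.
- True values are never discarded. A false value of $x$ can be received only once an error on $x$ has occurred.
- Knowledge of a secret persists. An agent who has received a false value holds it exactly as long as she does not know that secret.

### 2.2 Semantic results

Until Section 4 we fix $f\ge1$. The first lemma is a variant of [6, Lemma 12].

**Lemma 3 (Mirror image).** Suppose that all errors in a state are errors on $x$ in messages sent by $x$, and that at most one message sent by $x$ is correct. Form the *mirror image* of the state by flipping the secret of $x$ and putting an error on $x$ in exactly those of her messages that had none. Then every agent other than $x$ has the same view in both states. Hence none of them knows the secret of $x$.

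*Proof.* The mirror image has at most one error. By induction on the position, all received messages agree in the two states. Indeed, agents other than $x$ then have equal views, and so equal holdings. Agent $x$ holds only the true value of her own secret, and she keeps all values of other secrets, since these are true. So her two holdings differ by the flip of her own value, and the errors undo that difference. ∎

**Definition 4 (Confirmation).** A call between $e$ and $y$ is a *confirmation* of $(z,i)$ for $e$ if:

1. $e$ has received $(z,i)$ in an earlier call;
2. the message she now receives contains $(z,i)$ but not $(z,1-i)$; and
3. either $y=z$, or some message in an earlier call between $e$ and $y$ contained both values of $z$.

An error does not affect whether a message contains both values. So the view of $e$ determines her confirmations.

**Lemma 5 (Confirmations suffice).** An agent with $f$ confirmations of $(z,i)$ knows that $(z,i)$ is true.

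*Proof.* Take a state that gives her the same view and in which $(z,1-i)$ is true. By condition 1 it has an error before her first confirmation. By condition 3, her partner in each confirmation holds $(z,1-i)$. By condition 2, each confirmation therefore contains a further error. That makes $f+1$ errors, a contradiction. ∎

**The initial sequence.** Let $A=\{a_1,\dots,a_n\}$ with $n\ge5$, and put $h=a_1$ and $z=a_n$. Without loss of generality all secrets are $1$. The classical optimal sequence [2] is
$$\pi=ha_5.\cdots.ha_n\;.\;a_1a_2.a_3a_4.a_1a_3.a_2a_4\;.\;ha_5.\cdots.ha_n.$$
Let $\pi^-$ be $\pi$ without its last call. Let $\pi^*$ be $\pi$ with an error on $z$ in the message that $z$ sends in the last call.

Consider a holding or message that contains exactly the true values of all secrets other than $z$. We denote it by $\mathsf0$, $\mathsf1$ or $\mathsf{01}$, according to the values of $z$ that it contains. After $\pi^-$, agent $z$ has made one call and everybody else holds $\mathsf1$. After $\pi^*$, agent $h$ holds $\mathsf{01}$ by Lemma 3, and everybody else holds $\mathsf1$.

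Put $L=2f+3$. A sequence $\tau$ is *sparse* if, among any $L+1$ consecutive calls, no agent occurs three times and no pair of agents meets twice. An agent is *regular* if she is neither $h$ nor $z$ and does not occur in the first $L$ calls of $\tau$.

**Lemma 6 (Confirmations are necessary).** Let $\tau$ be error-free and sparse, and let $e$ be regular. Suppose there are three agents $p,q,r\notin\{e,z\}$ whom $e$ does not meet in $\tau$. If $e$ has fewer than $f$ confirmations of $(z,1)$ in $\pi^*.\tau$, then she does not know the secret of $z$.

*Proof.* She has no confirmation in $\pi^*$, and every message in $\tau$ is $\mathsf1$ or $\mathsf{01}$. Her calls in $\tau$ that are not confirmations are called *ordinary*. Every call with $z$ is a confirmation. If a call with $y\ne z$ is a confirmation, then $y$ has received the false value and does not hold it. So $y$ knows the secret, and all her later calls with $y$ are confirmations too.

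*Reserving positions.* Go through the calls of $e$ in $\tau$ in order. For each, reserve $f+1$ of the preceding $L$ positions, choosing positions that do not involve $e$ and are not yet reserved. This is possible because those $L$ positions contain at most one call of $e$, and only that call can have reserved any of them. By sparseness, the positions reserved for a call with $y$ come after her previous call with $y$.

*Two alternative states.* We define a state $W$ in which the secret of $z$ is $0$. Its sequence begins with $\pi^-.zp$ and continues with $\tau$, modified as follows.

- The calls of $e$ stay in place.
- For each ordinary call in which $e$ actually receives $\mathsf{01}$ from $y$, one reserved position becomes $py$.
- For each confirmation with $y\ne z$, all $f+1$ reserved positions become $yz$.
- Every other position becomes $qr$.

There is an error on $z$ in the first message sent by $z$, and in the message received by $e$ in each confirmation. These are at most $f$ errors.

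Obtain $W^\circ$ from $W$ by replacing the confirmations of $e$ and the reserved calls $yz$ by correct calls $qr$. By Lemma 3, no agent other than $z$ discards anything in $W^\circ$. In both states, after $\pi^-.zp$, agent $z$ holds $\mathsf0$, agent $p$ holds $\mathsf{01}$, and all others hold $\mathsf1$.

*Induction.* We show by induction on the position that:

(a) $e$ has her actual view in $W$;

(b) every agent outside $\{e,z,q,r\}$ who has not yet made a reserved call to $z$ has the same view in $W$ and $W^\circ$.

Both statements hold after $\pi^-.zp$. Suppose they hold so far. By (a), $e$ does not know the secret of $z$. So she holds $\mathsf{01}$ if she has received it in an ordinary call, and $\mathsf1$ otherwise. Her partner in an ordinary call has made no reserved call to $z$, so (b) applies to him. It follows that she has the same holding in the actual state, in $W$ and in $W^\circ$. The agents covered by (b) take part only in ordinary calls and in calls $py$, where (b) covers both parties. Hence (b) is preserved.

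For (a) there are three cases.

- In a confirmation, her partner holds $\mathsf0$ in $W$, either because he is $z$ or by Lemma 5. The error turns this into $\mathsf1$.
- In an ordinary call with actual message $\mathsf{01}$, her partner has called $p$. He holds $\mathsf{01}$ in $W^\circ$, and hence in $W$.
- In an ordinary call with actual message $\mathsf1$, no earlier message between the two was $\mathsf{01}$, since the call is not a confirmation. So her partner has neither called $p$ nor received $\mathsf{01}$ from her. He holds $\mathsf1$ in $W^\circ$, and hence in $W$.

Thus $e$ cannot distinguish the actual state from $W$. ∎

**Example 7.** Let $f=1$, and let $e$ as in Lemma 6 have a conflict. She may meet a hundred new partners other than $z$, all of whom know the secret and send $\mathsf1$. She still keeps her conflict, since a single early error could have misled them all. As soon as she meets one of them again, she knows the secret. He has rejected the value $(z,0)$ that she gave him, and nobody rejects a true value.

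## 3 Random calls

*Random calls* are correct, independent and uniform over ordered pairs of distinct agents. Limits are taken as $n\to\infty$ with $f$ fixed, and *whp* means with probability tending to $1$.

We give each unordered pair a Poisson clock of rate $1/n$. The pair makes a call, in a random direction, whenever its clock rings. For the times $t\ge1$ that we consider, whp there are $(1+o(1))nt/2$ calls by time $t$. A value that nobody discards spreads through a given group of $m\ge n/2$ agents in expected time at most $\sum_{j<m}n/(j(m-j))=O(\ln n)$. This calculation goes back to Moon [13].

### 3.1 A percolation process

Let $X$ be a set of agents containing $z$. In the *confirmation process* the members of $X$ are *active* at time $0$. An inactive agent $e$ *scores* at every ring of the clock $ez$. She also scores at every ring of a clock $ey$ with $y\ne z$, provided that $y$ is active and that this is not the first ring of that clock. She becomes active at her $f$th score.

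**Definition 8 (Time constants).** Put $\theta_1=\sqrt{3n\ln n}$. For $f\ge2$, let $\Pi$ be a Poisson counting process of rate $1$, and for nondecreasing $\kappa\ge0$ put
$$\Psi\kappa(s)=\frac1{f!}\,\mathbb E\Big[\Big(s+\int_0^s\Pi(u\kappa(u))\,du\Big)^f\Big].$$
The functions $\kappa_0=0$ and $\kappa_{j+1}=\Psi\kappa_j$ increase with $j$ to a limit $\kappa_\infty$. Put
$$s_f=\sup\{s:\kappa_\infty(s)<\infty\},\qquad\theta_f=s_f\,n^{f/(f+1)}.$$

We check that $0<s_f<\infty$. If $\kappa\le1$ on $[0,s]$, then $\Psi\kappa\le s^f\,\mathbb E(1+\Pi(s))^f$ there, which is at most $1$ for small $s$. So $s_f>0$. By monotone convergence, $\Psi\kappa_\infty=\kappa_\infty$ on $[0,s_f)$. By Jensen's inequality, $y(s)=s+\int_0^su\kappa_\infty(u)\,du$ satisfies $y'\ge sy^f/f!$ almost everywhere on this interval. Hence $(y^{1-f})'\le-(f-1)s/f!$. As $y^{1-f}$ is positive, $s_f<\infty$.

**Proposition 9.** If $|X|$ is bounded, then whp the last agent becomes active at time $(1+o(1))\theta_f$.

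*Proof.* Let $y_1,y_2,\dots$ be the active agents other than $z$, in order of activation, and let $Q(t)$ be their number at time $t$. The process does not consult the clock of a pair while both members are inactive. As in [11, 14], we may therefore take independent Poisson processes $\xi_{e,i}$ of rate $1/n$, for $e\notin X$ and $i\ge0$. We use $\xi_{e,0}$ as the clock $ez$, and $\xi_{e,i}$ as the clock $ey_i$ if $e$ is still inactive when $y_i$ is activated.

For a nondecreasing function $k\ge0$, the *$k$-scores* of $e$ are the points of $\xi_{e,0}$, together with the points $u$ of $\xi_{e,i}$, other than its first, for which $1\le i\le k(u)$. Let $N_k(t)$ be the number of agents with at least $f$ such scores by time $t$. This is monotone in $k$, and
$$Q(t)=|X|-1+N_{Q(\cdot\,-)}(t).$$
We obtain three comparisons, each on any interval $[0,t^*]$.

- (C1) If $Q(t-)\ge k(t)$ throughout, then $Q\ge N_k$.
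- (C2) If $N_k(t-)\ge k(t)$ throughout, then $Q\ge N_k$.
- (C3) If $|X|+N_k(t)\le k(t)$ throughout, then $Q\le k$.

The first is monotonicity. For (C2), the hypothesis of (C1) would hold up to and including the first time at which $Q<N_k$, a contradiction. For (C3), at the first time $t$ with $Q(t)>k(t)$ we would have $Q(u-)\le k(u)$ for all $u\le t$, and so $Q(t)\le|X|+N_k(t)$.

For deterministic $k$, the variable $N_k(t)$ is binomial, with a mean that is continuous in $t$. Apply the Chernoff bound at times where the mean is an integer, and use monotonicity in between. For fixed $\eta>0$ this gives, with probability $1-n^{-\omega(1)}$,
$$|N_k(t)-\mathbb EN_k(t)|\le\eta\,\mathbb EN_k(t)+\ln^2n\quad\text{for all }t.\tag{1}$$

**Case $f=1$.** We use the variable $v=t^2/2n$ and only consider $v=O(\ln n)$. The claim is that the process ends at $v=(\frac32+o(1))\ln n$.

The expected number of non-first points of a clock in $[t',t]$ is $\int_{t'}^t(1-e^{-u/n})\,du/n$. Given that there is one, their expected number is at most $1+t/n$. So there is such a point with probability $(1+o(1))n^{-2}\int_{t'}^tu\,du$. Multiplying over the clocks, an agent has no $k$-score with probability
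$$e^{-(1+o(1))\Lambda_k},\qquad\text{where}\quad n\Lambda_k=t+\int_0^vk\,dv'.\tag{2}$$
Rounding $k$ down changes $\Lambda_k$ only by $o(t/n)$. Fix a small $\varepsilon>0$.

*Lower bound.* Take $k=n^{1/2+\varepsilon}e^{(1+\varepsilon)v}$. By (2), $\mathbb EN_k\le(1+o(1))k/(1+\varepsilon)$. By (1) and (C3), whp $Q\le k':=\min(k,n)$. The function $k$ reaches $n$ no earlier than $v=(\frac12-2\varepsilon)\ln n$. At $v=(\frac32-3\varepsilon)\ln n$ we therefore have $\Lambda_{k'}\le(1-\varepsilon)\ln n+2$. The number of agents without a $k'$-score is then binomial with mean at least $n^{\varepsilon-o(1)}$. So whp some agent is still inactive.

*Upper bound.* Take $k=0$ for $v<1$, and $k=\sqrt n\,e^{(1-2\varepsilon)(v-1)}$ for $v\ge1$. Let $v_1$ be the point where $k=\varepsilon n$. On $[1,v_1]$ we have $t\ge\sqrt{2n}$, so $n\Lambda_k\ge k/(1-2\varepsilon)$. Since $1-e^{-\lambda}\ge(1-\varepsilon)\lambda$ for $0\le\lambda\le2\varepsilon$, we get
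$$\mathbb EN_k\ge(1-o(1))\frac{1-\varepsilon}{1-2\varepsilon}\,k.$$
By (1) and (C2), whp $Q\ge\varepsilon n$ at $v_1$.

Now apply (C1) and (2) twice, with step functions. First, whp $Q\ge(1-\varepsilon)n$ at $v_2=v_1+\varepsilon^{-1}\ln(2/\varepsilon)$. Second, whp all agents are active at $v_2+\ln n/(1-2\varepsilon)$, as each lacks a score with probability $o(1/n)$. This last point is $\frac32\ln n/(1-2\varepsilon)+O(1)$.

**Case $f\ge2$.** Put $\mu=n^{f/(f+1)}$ and $\nu=n^{1/(f+1)}$. For a given agent $e$, let $M(u)$ be the number of indices $1\le i\le k(u)$ for which $\xi_{e,i}$ has rung before $u$. Given the first points of the clocks $\xi_{e,i}$ with $i\ge1$, her number of $k$-scores by time $t$ is Poisson with mean
$$\lambda(t)=\frac1n\int_0^t(1+M(u))\,du.$$

*Scaling.* Let $\kappa$ be nondecreasing and bounded on $[0,s^*]$, and put $k(u\mu)=\nu\kappa(u)$. Then $M(u\mu)$ is a sum of independent nondecreasing $0/1$-valued processes. Each of them is nonzero with probability $O(1/\nu)$, and the mean of the sum tends to $u\kappa(u)$. So the finite-dimensional distributions of $M(u\mu)$ converge to those of $\Pi(u\kappa(u))$.

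By monotonicity and Riemann sums, $\nu\lambda(s\mu)$ converges in distribution to $s+\int_0^s\Pi(u\kappa(u))\,du$. All its moments are bounded, because $M(s\mu)$ is binomial with bounded mean. Moreover,
$$\mathbb P(\mathrm{Poisson}(\lambda)\ge f)=\lambda^f/f!+O(\lambda^{f+1})\qquad\text{and}\qquad n\nu^{-f}=\nu.$$
Hence $\mathbb EN_k(s\mu)/\nu\to\Psi\kappa(s)$. The convergence is uniform, since the functions are monotone and the limit is continuous. With (1) we obtain
$$\sup_{s\le s^*}\big|N_k(s\mu)/\nu-\Psi\kappa(s)\big|\to0\quad\text{in probability.}\tag{3}$$

*Lower bound.* Let $\delta>0$ and $s^*+\delta<s_f$, and take $\kappa(s)=\kappa_\infty(s+\delta)$. In the identity $\kappa_\infty(s+\delta)=\Psi\kappa_\infty(s+\delta)$, drop the integral over $[0,\delta]$ and shift the rest. For $s\le s^*$ this gives
$$\kappa(s)\ge\frac1{f!}\,\mathbb E\Big[\Big(\delta+s+\int_0^s\Pi(u\kappa(u))\,du\Big)^f\Big]\ge\Psi\kappa(s)+\frac{\delta^f}{f!}.$$
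By (3) and (C3), whp $Q(s^*\mu)=O(\nu)$.

*Upper bound.* Let $s^*>s_f$. We claim that for all $j$ and all $\eta>0$, whp $Q(s\mu-)\ge\nu(\kappa_j(s)-\eta)$ for $s\le s^*$. This is trivial for $j=0$. For the inductive step, apply (C1) and (3) to $\kappa=\max(\kappa_j-\eta',0)$. As $\eta'\downarrow0$, the function $\Psi\kappa$ increases to the continuous function $\kappa_{j+1}$, uniformly by Dini's theorem. This proves the claim. Since $\kappa_j(s^*)\to\infty$, for every constant $C$ whp $Q(s^*\mu)\ge C\nu$.

Next the active set doubles repeatedly. Choose $D=D(f)$ such that $\mathbb P(\mathrm{Poisson}(D\alpha^{1/f})\ge f)\ge3.5\alpha$ for $0<\alpha\le\frac14$. Let $t\ge s^*\mu$ and $C\nu\le m\le n/4$. Take $k=0$ up to $t$ and $k=m$ afterwards. For large $C$, Chebyshev's inequality gives $M(t+)\ge ms^*/(4\nu)$ with probability at least $0.9$. In that case $\lambda(t+\Delta_m)\ge D(m/n)^{1/f}$, where
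$$\Delta_m=\frac{4D}{s^*}\,\mu\,(m/\nu)^{-(1-1/f)}.$$
So $\mathbb EN_k(t+\Delta_m)\ge3m$. By (1) and (C1), outside an event of probability $n^{-\omega(1)}$, the inequality $Q(t)\ge m$ implies $Q(t+\Delta_m)\ge2m$. Summing over $m=C\nu,2C\nu,\dots$, whp $Q\ge n/4$ after a further time $O(\mu/\sqrt C)$.

Finally take $m=n/4$. Whp every agent has $M=\Omega(\mu)$, and so collects $f$ scores within time $\nu\ln^2n=o(\mu)$. As $s^*>s_f$ and $C$ were arbitrary, the proposition follows. ∎

### 3.2 Results for successful termination

Put $R_f=n\theta_f/2$. Thus
$$R_1=\tfrac{\sqrt3}{2}\,n^{3/2}\sqrt{\ln n},\qquad R_f=c_f\,n^{2-1/(f+1)}\ \text{ with }c_f=s_f/2\quad(f\ge2).$$

**Theorem 10 (Recovery).** Fix $f\ge1$.

1. After $\pi^*$, whp the number of random calls until $\mathit{Exp}_A$ first holds is $(1+o(1))R_f$. The same is true of $\mathit{Exp}^{cor}_A$.
2. Start from any gossip state. Whp every agent who holds a false value in that state discards it within $(1+o(1))R_f$ random calls if $f\ge2$, and within $O(R_1)$ random calls if $f=1$.

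*Proof.* Call a state *saturated* for a secret $z$ if every agent holds the true value of $z$, and either knows that secret or holds the false value too.

*Saturated states.* From a saturated state, start fresh clocks and run the confirmation process with $X=\{z\}$. We claim that every active agent knows the secret. An agent who does not know it has had a conflict throughout, so she sent both values at the first ring of each of her clocks. By induction, each of her scores is therefore a confirmation, and Lemma 5 proves the claim. By Proposition 9, whp everybody knows the secret within time $(1+o(1))\theta_f$.

*Item 1.* Start the clocks after the first $L$ random calls. Let $X$ be the set of agents that are not regular, so $|X|\le2L+2$. Up to time $2\theta_f$ there are whp $o(n^2)$ calls. A given window of $L+1$ calls violates sparseness with probability $O(n^{-2})$. So whp the sequence is sparse, and every agent meets fewer than $n/2$ others. Lemma 6 then applies to all regular agents and all prefixes.

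A confirmation is a call with $z$, or a repeated call with an agent who knows the secret. By induction, every agent who knows the secret is therefore active in the process started from $X$. By Proposition 9, whp some regular agent does not know it until time $(1-o(1))\theta_f$.

It remains to show that the conflict spreads to everybody. Put $t_0=\ln^2n$. Let $Y$ consist of $X$ and the agents who meet $z$ by time $t_0$. Whp $|Y|\le\ln^3n$, and no clock between $Y$ and its complement rings twice by time $t_0$. Then nobody outside $Y$ is active at $t_0$, so nobody outside $Y$ has discarded anything.

Whp $h$ is not in the first $L$ random calls, and her next call occurs before time $\ln n$, with an agent outside $Y$. That agent keeps a conflict until $t_0$. Whp the false value spreads from him to all of $A\setminus Y$ by time $t_0/2$, and every member of $Y$ meets one of these agents between $t_0/2$ and $t_0$.

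Thus whp somebody has a conflict at every time up to $t_0$, and by $t_0$ everybody has received the false value. The state is then saturated. From then on, $\mathit{Exp}_A$ and $\mathit{Exp}^{cor}_A$ hold exactly when everybody knows the secret of $z$. We have shown that this happens at time $(1+o(1))\theta_f$.

*Item 2.* At most $f$ secrets have false values in circulation, so it suffices to treat one of them, say $z$. Whp everybody holds its true value after time $\ln^2n$. Reset the time to $0$ at that moment and put $\ell=4\sqrt{n\ln n}$. There are two cases.

Suppose that more than $\ell/4$ agents have a conflict on $z$ at all times in $[\ell,2\ell]$. While this is so, an agent without a conflict meets such an agent at rate at least $\ell/(4n)$. The probability that this case occurs and a given agent never receives the false value is thus at most $e^{-\ell^2/(4n)}=n^{-4}$. So, outside an event of probability $o(1)$, the state at time $2\ell$ is saturated and the first paragraph applies.

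Otherwise, let $t'$ be the first time in $[\ell,2\ell]$ with at most $\ell/4$ conflicts. Whp every agent has met at least $\ell/2$ others by time $\ell$. Consider an agent who has held the false value throughout $[0,t']$. She has sent both values to all these partners, so at least $\ell/4$ of them know the secret at time $t'$. Each further call with one of them is a confirmation. In the next $\ell$ time units the number of such calls is Poisson with mean at least $4\ln n$. It is smaller than $f$ with probability $o(1/n)$.

In both cases the total time is at most $\ln^2n+3\ell+(1+o(1))\theta_f$. ∎

For $f=1$, an actual error makes the agents learn the secrets sooner.

**Theorem 11 (Knowing all secrets).**

1. For $f=1$, after $\pi^*$, whp $\mathit{Kv}_A$ first holds after $(1+o(1))R_1$ random calls.
2. For fixed $f\ge1$, after the error-free sequence $\pi$, whp it first holds after $(1+o(1))n^2\ln n$ random calls.

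*Proof.*

1. By the previous proof, whp every agent has seen both values of $z$ by time $t_0$. She then knows that the only error was on $z$, so she knows all other secrets. That proof also gives the time at which all know the secret of $z$.

2. By time $(2+\varepsilon)n\ln n$, whp every clock has rung $f$ times, and Lemma 5 gives $\mathit{Kv}_A$. At time $(2-\varepsilon)n\ln n$, whp there are distinct $e,x\in\{a_5,\dots,a_n\}$ who have never met. Replace every call of $x$ except her first by $a_2a_3$. This does not change the view of $e$. By Lemma 3, she does not know the secret of $x$. ∎

### 3.3 Results for supersuccessful termination

Long after the last conflict has gone, an agent must allow for a conflict that survives by staying out of her sight. It can pass from one agent to the next, but each agent can host it only once.

**Theorem 12 (Super success after an error).** Let $f=1$. After $\pi^*$, whp the number of random calls until $E_A\mathit{Exp}_A$ first holds is $(\frac12+o(1))n^3\ln n$. The same is true of $E_A\mathit{Exp}^{cor}_A$.

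*Proof.* Fix a small $\varepsilon>0$. As correct super success implies super success, we prove the upper bound for the former and the lower bound for the latter.

*Upper bound.* By time $t_1=2\theta_1$, whp everybody has received the false value and knows all secrets. All later messages are $\mathsf1$. Put $t_2=(1+2\varepsilon)n^2\ln n$. Let $G_{ay}$ be the length of the longest open subinterval of $[t_1,t_2]$ without a call between $a$ and $y$. Such an interval starts at $t_1$ or at a ring, so
$$\mathbb P(G_{ay}>g)\le(1+t_2/n)\,e^{-g/n}.$$
Hence whp all $G_{ay}$ are at most $4n\ln n$. By independence and the Chernoff bound, whp for every $a$ at most $n^{1-\varepsilon/2}$ of them exceed $(1+\varepsilon)n\ln n$. Therefore $\sum_{y\ne a}G_{ay}<t_2-t_1$ for every $a$.

Take any state that $a$ considers possible at time $t_2$, and give its calls the actual times. Its only error is on $z$ and occurs before $t_1$. If somebody held the false value at $t_2$, then somebody other than $a$ would hold it at every time in $[t_1,t_2]$. The times at which a given $y$ holds it form an interval. A call with $a$ would reveal it, so this interval covers at most a length $G_{ay}$ of $[t_1,t_2]$. This contradicts the bound on the sum.

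Also, $a$ has received $\mathsf1$ from every other agent since $t_1$, so all of them hold all true values. Hence $K_a\mathit{Exp}^{cor}_A$ holds at $t_2$.

*Lower bound.* Let $a$ be the last regular agent to obtain a confirmation, and let her first confirmation be at position $m$. By the proof of Theorem 10, whp this happens between the times $t_0$ and $2\theta_1$, and $\mathit{Exp}_A$ is false before it. Let $Y$ be the set of agents whom $a$ has met in random calls up to and including position $m$. Whp $|Y|\le n^{0.6}$. Choose distinct $p,q,r\notin Y\cup\{a,z\}$.

Position $m$ is a stopping time. So whp $a$ is in none of the next $|Y|$ calls, and she meets no irregular agent in the next $2\theta_1$ time units. Consequently she only receives $\mathsf1$ from position $m$ on.

Divide the future after those $|Y|$ calls into alternating *gates* and *blocks*, starting with a gate. A gate consists of four calls, and a block lasts for time $(1-\varepsilon)n\ln n$. Put $J=\lfloor(1-\varepsilon)n\rfloor$. Whp $a$ is in at most two calls of each of the first $J+1$ gates, and she does not meet $p_0:=p$ in the first gate.

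Choose distinct agents $p_1,\dots,p_J\notin Y\cup\{a,z,p,q,r\}$ in turn, such that $p_i$ does not meet $a$ in block $i$ or in the two gates around it. Given the calls in the gates and the earlier blocks, at least $\varepsilon n/2$ candidates remain. Each avoids $a$ in block $i$ independently with probability $n^{-1+\varepsilon}$. A choice therefore fails with probability at most $e^{-\varepsilon n^\varepsilon/2}$, and whp all choices succeed.

We now build an alternative execution with the actual secrets, in which the calls of $a$ stay in place.

- Before position $m$, take the state $W$ of Lemma 6 for $e=a$, which here equals $W^\circ$, and pass to its mirror image. The only error is now in the call $zp$, and $p$ holds $\mathsf{01}$.
- If the partner $y$ of $a$ at position $m$ is not $z$, use a position reserved for that call for $yz$. This does not affect her earlier view. By Lemma 5, $y$ then sends $\mathsf1$.
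- In the next $|Y|$ positions, let each member of $Y\setminus\{z\}$ call $z$. They hold $\mathsf1$ from then on.
- In the gate before block $i$, use two positions not involving $a$ for $p_{i-1}p_i$ and then $p_{i-1}z$.
- Fill all remaining positions with $qr$.

From position $m$ on, $a$ receives only $\mathsf1$ in this execution. Indeed, $p_i$ does not meet her between receiving the false value and calling $z$. So she has her actual view.

We show by induction that $p_i$ keeps the false value until he calls $z$. This holds for $p_0$ by Lemma 3, up to his call with $p_1$, and this is all we need: it suffices that each $p_i$ has the conflict until he passes it on. For $i\ge1$, the view of $p_i$ after $\pi^-$ consists of messages $\mathsf1$ from $a$, followed by $\mathsf{01}$ from $p_{i-1}$. He gets the same view from the sequence consisting of $\pi^-$, then $zp_{i-1}$ with an error on $z$ in the message of $z$, then his own calls, with $qr$ at all other positions. By Lemma 3 he does not know the secret. So he holds $\mathsf{01}$ up to his next call, which is the one with $p_{i+1}$.

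Thus, at every position from $m$ to the end of block $J$, agent $a$ considers it possible that somebody has a conflict. So $E_A\mathit{Exp}_A$ is false up to time $J(1-\varepsilon)n\ln n$. ∎

## 4 Goals that cannot be reached

The results of this section hold for all schedules. We first show that super success needs an actual error.

**Theorem 13 (No super success without an error).** Let $f\ge1$ and $n\ge10$. After an error-free call sequence, neither $E_A\mathit{Exp}_A$ nor $E_A\mathit{Kv}_A$ holds.

*Proof.* Let $\sigma$ be error-free of length $m$, with all secrets $1$. In an error-free sequence an agent does not know a secret that she does not hold. So we may assume that all agents are experts after $\sigma$. Let $t$ be the last position at which somebody becomes an expert, say $b$ in a call with $d$. If $m\le t+1$, an agent outside the calls $t,\dots,m$ considers it possible that $b$ was not in them either, and we are done. So assume $m\ge t+2$.

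Let $x$ be a secret that $b$ lacks before position $t$. Let $y$ and $w$ be the second and third agents to hold it, and let $w$ obtain it at position $s$. Then $s<t$ and $b\notin\{x,y,w\}$. As $n\ge10$, there is an agent $a\notin\{b,d,x,y,w\}$ who is involved in neither call $t+1$ nor call $m$. Choose also $c\notin\{a,b,d,x,y,w\}$. Both $a$ and $c$ are experts before position $t$.

*What $a$ considers possible.* Obtain $\tau$ from $\sigma$ as follows. Call $t$ becomes $cb$. The last call becomes $xb$, with an error on $x$ in the message sent by $x$. Every call in between that does not involve $a$ becomes $cd$. All agents are experts after position $t+1$, so $a$ has the same view in $\sigma$ and $\tau$.

It suffices to show that $b$ does not know the secret of $x$ after $\tau$, for then he also has a conflict.

*What $b$ considers possible.* Let $s'\ge s$ be least such that there is an expert after position $s'$ of $\sigma$. At that point there are at most three experts. Call a position strictly between $s$ and $t$ *free* if one of its participants holds $x$ in $\sigma$. At least $n-5$ agents become experts strictly between $s'$ and $t$, so that range contains at least three free positions.

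Define an error-free sequence $\rho$ by changing $\tau$ as follows.

- At a free position up to $s'$ at which an agent $g$ first obtains $x$ in $\sigma$, put $wg$.
- Put $wa$ and $wc$ at two free positions after $s'$. If $a$ or $c$ first obtains $x$ after $s'$ in $\sigma$, use that position for that agent. This is consistent, since a call gives $x$ to at most one new agent.
- Put $wx$ at position $t+1$.
- Put $xy$ at all other free positions, and at all positions after $t+1$ that do not involve $b$.
- Remove the error from the last call.

As long as an agent lacks $x$ in $\sigma$, her calls and holdings are the same in $\rho$. In particular, $b$ has the same view before position $t$. By induction, at each position from $s$ to $s'$, agent $w$ holds in $\rho$ every secret that some holder of $x$ holds in $\sigma$. So $w$ is an expert after $s'$, agents $a$ and $c$ are experts before $t$, and $x$ is an expert after $t+1$. From position $t$ up to the last call, $b$ only meets $c$ and $a$. Thus he has the same view in $\rho$ and $\tau$ before the last call.

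Now change the secret of $x$ to $0$, and insert in $\rho$ an error on $x$ in the message that $w$ receives at position $s$. After position $s$, the only calls between $\{x,y\}$ and the other agents are $wx$ and the final $xb$. Agent $w$ makes no call after $wx$. So the view of $b$ before the last call is unchanged. In the last call he receives $(x,0)$ and the true values of all other secrets, exactly as in $\tau$. Hence he does not know the secret of $x$ after $\tau$. ∎

Errors need not occur in a fair execution. So for $n\ge10$ no protocol is supersuccessful, or correct supersuccessful, in the sense of [6]. The discrepancy with [6, Proposition 19] comes from identifying $E_A\mathit{Exp}^{cor}_A$ with $\mathit{Kv}_A$, as is done explicitly in the proof of Proposition 20 there. The first formula also requires each agent to know that the *other* agents have no conflict. Theorems 11 and 12 show how far apart the two goals are.

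One level higher, errors no longer help.

**Theorem 14 (No second-order knowledge of correct success).** The formula $E_AE_A\mathit{Exp}^{cor}_A$ is unsatisfiable for all $f\ge0$ and $n\ge5$. For $f=0$ it is also unsatisfiable for $n=4$.

*Proof.* Suppose that $\mathit{Exp}^{cor}_A$ holds after $\sigma$. Let $t$ be the last position just before which it fails. Call $t$ is between some $c$ and $d$, where $c$ was not a correct expert before it. All agents outside this call were correct experts before it. Choose two of them, $a$ and $b$.

After position $t$, replace every call not involving $a$ by a correct call $cd$, and remove the errors from the messages sent by $a$. Let $\tau$ be the result. By induction, $a$ has the same view as in $\sigma$, and so remains a correct expert. The others receive only true values, and so remain correct experts too.

From position $t$ of $\tau$ on, $b$ only meets $a$. Take $g\notin\{a,b,c,d\}$. From position $t$ on, replace every call not involving $b$ by $ag$, and remove all errors. Agents $a$, $b$ and $g$ remain correct experts, so $b$ has the same view as in $\tau$. But $c$ makes no further call and is not a correct expert. Hence $K_aK_b\mathit{Exp}^{cor}_A$ fails after $\sigma$.

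If $f=0$, experts always remain experts, so we may take $g=d$. ∎

For $f=0$ this is the conjecture in [6, Section 3.2], and the synchronous counterpart of the result of [7].

## 5 Discussion and conclusion

**Scope.** The sharp constants are proved for the initial sequences $\pi$ and $\pi^*$. We have not treated executions that are random from the first call, where the sets of secrets seen during dissemination give agents additional evidence. Item 2 of Theorem 10 concerns the agents who hold a false value in the given state. It does not bound how long that value can go on reaching new agents.

**Further questions.** The length of the shortest error-free sequence reaching $\mathit{Kv}_A$ remains open, as does the least $n$ for which Theorem 13 holds. For $f\ge2$ we do not know how many errors must actually occur before super success becomes possible.

**Conclusion.** In the executions studied here, the knowledge-based rule of [6] amounts to counting confirmations, and its speed is set by how soon agents meet twice. One wrong bit at the end of a linear-length execution costs between $n^{3/2}$ and $n^2$ further calls, with an exponent determined by the error bound. For ten or more agents, they can all learn that the protocol has succeeded only if an error has actually occurred.
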